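\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Di}{D^{-i}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\slearn}{\sigma_{\mathrm{learn}}}
\newcommand{\sunl}{\sigma_{\mathrm{unlearn}}}
\newcommand{\dm}{\delta_{\mathrm m}}
\newcommand{\ds}{\delta_{\mathrm s}}
\newcommand{\dG}{\delta_{\mathrm G}}
\newcommand{\mut}{\mu_{\mathrm{target}}}

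\title{Certified Per-Instance Unlearning from a Single Gaussian Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Noisy gradient descent can erase a training point with a noise level adapted to the influence
of that point. Benarroch, Atif and Capp\'e proved such certificates for deterministic training
and for ridge regression trained with noise. Their proof combines shifted interpolation,
adaptive composition of trade-off functions and an auxiliary clipped algorithm. We give a short
proof that needs none of these tools. One explicit randomized map sends $\cN(0,1)$ to the law of
the retrained model and $\cN(\mu,1)$ to the law of the unlearned model, up to the probability
that the sensitivity bounds fail. Checking this takes a covariance identity and the triangle
inequality. We recover both theorems with unchanged noise levels, including the general
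certificate given by a quadratic program.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When a training example is withdrawn, the owner of a model would like to remove its influence
without paying for a new training run. Certified unlearning makes this goal precise by asking
that the updated model be hard to distinguish from one trained without the example
\citep{ginart2019,sekhari2021}. The guarantee is usually obtained by adding noise, and its price
in accuracy depends on how that noise is calibrated.

\citet{benarroch2026} calibrate it to the deleted point. Their main result (Theorem~4.3 in their
paper) concerns ridge regression trained by noisy gradient descent, and a companion result
(their Theorem~4.2) concerns deterministic training. The proof must overcome two difficulties.
The first is \emph{adaptivity}: the direction in which the point pushes the iterates depends on
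past noise. They handle it with the shifted-step lemma of \citet{bok2024}, which rests on the
composition theory of trade-off functions \citep{dong2022}. The second is \emph{unboundedness}:
that lemma needs almost-sure sensitivity bounds, whereas ridge residuals are Gaussian. They
therefore analyze a clipped version of the algorithm and transfer its guarantee back.

We address both difficulties with one construction. From a real input $Z$ we generate two
trajectories whose noises differ by a small correction. If $Z\sim\cN(\mu,1)$, the first is an
exact run of learning followed by unlearning. If $Z\sim\cN(0,1)$, the second is an exact run on
the retained data. Adaptivity costs nothing, because the noise covariance is
$hh^\top+(I-hh^\top)=I$ whatever the direction $h$ of the correction. No sensitivity bound is
needed for these two facts, because the correction is capped by definition. The sensitivities
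only decide whether the trajectories end at the same point. The certificate then follows by
comparing two normal densities on the real line.

The argument invokes no composition theorem, no amplification theorem and no change of measure
on paths. It also asks less of the sensitivities: only their weighted tail sums have to be
controlled (Proposition~\ref{prop:sim}). Section~\ref{sec:accounting} states the results, and the
appendices prove them in full. The central argument is Appendix~\ref{app:sim}.

\section{Related Work}
\label{sec:related}

\paragraph{Certified unlearning.}
The algorithm studied here follows the Langevin unlearning of \citet{chien2024}. The
per-instance definition and Theorems~\ref{thm:det} and~\ref{thm:ridge} are due to
\citet{benarroch2026}, whose proof is the only earlier one we know. We keep their elementary
computation of the ridge residuals, and the vector $b$ of Appendix~\ref{app:calib} is their
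optimal allocation, rescaled. Our contribution is the privacy argument. Sequences of deletion
requests \citep{benarroch2026seq,kuang2026} are outside our scope.

\paragraph{Amplification by iteration.}
Closing the gap between two trajectories a little at each noisy step is an established idea. It
underlies the coupling of \citet{arnaudon2006} and the shifted R\'enyi divergences of
\citet{feldman2018}, whose proof also truncates a shift. \citet{altschuler2023} connect these two
methods, and \citet{bok2024} carry the idea over to trade-off functions. \citet{bertazzi2025}
obtain last-iterate privacy from Girsanov's theorem and a perturbation argument. We use the same
geometric idea and change the way it is converted into a guarantee. Our bound on the final gap
is the usual last-zero argument for the queueing recursion of \citet{lindley1952}.

\paragraph{Privacy by simulation.}
\citet{smith2022} prove fully adaptive Gaussian composition by simulating many scalar answers
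from one Gaussian variable. Identity~\eqref{eq:split} below and its first use
in~\eqref{eq:spread} come from the nonadaptive warm-up of their proof. We apply the identity a
second time, in parameter space, along the capped gap between the two trajectories. This second
use replaces both the shifted-step lemma and the clipped algorithm.

\section{Certified Per-Instance Unlearning}

\subsection{Problem Setting}

Fix a dataset $D=\{(x_j,y_j)\}_{j=1}^n$ and an index $i$ to be deleted, and let $\Di$ be the
remaining data. The training objectives $f_D$ and $f_{\Di}$ are differentiable functions on
$\R^m$. Matrix parameters are treated as vectors, so their norm is the Frobenius norm. For a
step size $\eta>0$, put
\[
\phi(\theta):=\theta-\eta\nabla f_D(\theta),
\qquad
\phi'(\theta):=\theta-\eta\nabla f_{\Di}(\theta).
\]

\paragraph{Learning and unlearning.}
Learning takes $T\ge1$ steps on $D$ at noise level $\slearn\ge0$. Unlearning continues with
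$K\ge1$ steps on $\Di$ at noise level $\sunl\ge0$. Write $H:=T+K$ and
\[
(\phi_k,\tau_k):=
\begin{cases}
(\phi,\ \sqrt{2\eta}\,\slearn), & 0\le k<T,\\
(\phi',\ \sqrt{2\eta}\,\sunl), & T\le k<H.
\end{cases}
\]
The actual run and the reference run, which never sees point $i$, are
\begin{equation}
\label{eq:runs}
\theta_{k+1}=\phi_k(\theta_k)+\tau_k\xi_k,
\qquad
\theta'_{k+1}=\phi'(\theta'_k)+\tau_k\xi'_k,
\end{equation}
where $\theta_0=\theta'_0$ is deterministic and the noises are independent $\cN(0,I_m)$ vectors.

\subsection{Defining Per-Instance Unlearning}

\begin{definition}[\citealp{benarroch2026}]
The noise level $\sunl$, which may depend on $(D,i)$, achieves \emph{$(\eps,\delta)$
per-instance unlearning} if every measurable set $S$ satisfies
\[
\Prob(\theta_H\in S)\le e^\eps\,\Prob(\theta'_H\in S)+\delta .
\]
\end{definition}

Throughout, $\eps\ge0$ and $0<\delta<1$. With $\Phi$ the standard normal distribution function,
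let
\[
\dG(\eps,\mu):=\Phi\Bigl(\frac\mu2-\frac\eps\mu\Bigr)
-e^\eps\,\Phi\Bigl(-\frac\mu2-\frac\eps\mu\Bigr),
\qquad
\mut(\eps,\delta):=\sup\{\mu>0:\dG(\eps,\mu)\le\delta\}.
\]
This is the target parameter used by \citet{benarroch2026}; see Appendix~\ref{app:gdp}.

\section{Per-Instance Privacy Accounting}
\label{sec:accounting}

Only the update on the retained data needs to be contractive.

\begin{assumption}
\label{ass:c}
The map $\phi'$ is $c$-Lipschitz, with $0\le c\le1$.
\end{assumption}

\subsection{Per-Instance Sensitivities}

Since $i$ is fixed, we omit it from the notation. For $0\le k<H$, define the sensitivity and the
weight of step $k$ by
\[
\Delta_k:=\|\phi_k(\theta_k)-\phi'(\theta_k)\|,
\qquad
w_k:=c^{H-1-k},
\]
with $0^0=1$. Thus $\Delta_k=0$ for $k\ge T$. Sums over $k\ge j$ stop at $H-1$. All the
certificates come from the next statement, in which $b_k$ is the privacy budget of step $k$.

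\begin{proposition}[Simulation from one Gaussian variable]
\label{prop:sim}
Let Assumption~\ref{ass:c} hold. Fix $\mu>0$ and $b\in[0,\infty)^H$ with $\|b\|_2\le\mu$, and
suppose that, with probability at least $1-\beta$,
\begin{equation}
\label{eq:tails}
\sum_{k\ge j}w_k\Delta_k\ \le\ \sum_{k\ge j}w_k\tau_kb_k
\qquad\text{for all }0\le j<H.
\end{equation}
Then there is a randomized map $F:\R\to\R^m$ that sends $\cN(0,1)$ to the law of $\theta'_H$,
and $\cN(\mu,1)$ to a law within total variation distance $\beta$ of that of $\theta_H$. In
particular, $(\eps,\dG(\eps,\mu)+\beta)$ per-instance unlearning holds for every $\eps\ge0$.
\end{proposition}

The theorems are phrased through deterministic bounds $s_0,\dots,s_{T-1}\ge0$ on the
sensitivities. We set $s_k:=0$ for $k\ge T$ and, for $0\le j\le T$,
\begin{equation}
\label{eq:sums}
\begin{aligned}
N_j&:=\sum_{k<j}w_ks_k, & N&:=N_T,\\
V_j&:=2\eta\slearn^2\sum_{k<j}w_k^2,\qquad &
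V(\sigma)&:=V_T+2\eta\sigma^2\sum_{k=0}^{K-1}c^{2k}.
\end{aligned}
\end{equation}

\subsection{Deterministic Training}

\begin{theorem}[{\citealp[Theorem~4.2]{benarroch2026}}]
\label{thm:det}
Let Assumption~\ref{ass:c} hold and let $\slearn=0$, so that the $\Delta_k$ are deterministic.
Take $s_k:=\Delta_k$ and $\mu:=\mut(\eps,\delta)$. Then
\[
\sunl=\frac{N}{\mu\sqrt{2\eta\sum_{k=0}^{K-1}c^{2k}}}
\]
achieves $(\eps,\delta)$ per-instance unlearning.
\end{theorem}

\subsection{Noisy Training: Ridge Regression}

Let $X\in\R^{n\times p}$ and $Y\in\R^{n\times d}$ have rows $x_j^\top$ and $y_j$. For
$\theta\in\R^{p\times d}$ and $\lambda\ge0$, take
\[
f_D(\theta)=\tfrac12\|X\theta-Y\|^2+\tfrac\lambda2\|\theta\|^2,
\]
and define $f_{\Di}$ by removing row $i$. The step size is any $\eta>0$ with
$\eta(\lambda_{\max}(X^\top X)+\lambda)\le1$. Put $M:=I_p-\eta(X^\top X+\lambda I_p)$ and
\[
u_k:=x_i^\top\Bigl(M^k\theta_0+\eta\sum_{j<k}M^jX^\top Y\Bigr)-y_i,
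\qquad
v_k:=2\eta\slearn^2\sum_{j<k}\|M^jx_i\|^2 .
\]
Split $\delta=\dm+\ds$ into two positive parts. For $1\le k<T$, let $q_k$ be the quantile of
order $1-\ds/T$ of the non-central chi-squared law $\chi'^2_d(\|u_k\|^2/v_k)$, and set
\begin{equation}
\label{eq:s}
s_0:=\eta\|x_i\|\,\|u_0\|,
\qquad
s_k:=\eta\|x_i\|\sqrt{v_kq_k}.
\end{equation}
In the degenerate case $x_i=0$, we take all $s_k$ to be zero.

\begin{theorem}[{\citealp[Theorem~4.3 and the sentence following it]{benarroch2026}}]
\label{thm:ridge}
Let $\slearn>0$. Assumption~\ref{ass:c} holds with $c=1-\eta\lambda$, and $\phi$ is
$c$-Lipschitz as well. Form the sums~\eqref{eq:sums} from~\eqref{eq:s} and let
$\mu:=\mut(\eps,\dm)$.

\medskip\noindent\textbf{(i) Sensitivity bounds.}
For $k\le T$, the residual $r_k:=x_i^\top\theta_k-y_i$ has law $\cN(u_k,v_kI_d)$, so that
$\|r_k\|^2/v_k\sim\chi'^2_d(\|u_k\|^2/v_k)$ whenever $v_k>0$. Moreover,
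\[
\Prob(\Delta_k\le s_k\text{ for all }k<T)\ge1-\ds .
\]

\noindent\textbf{(ii) Closed-form calibration.}
If
\begin{equation}
\label{eq:cond}
\mu^2V_j\le N N_j\qquad\text{for }j=1,\dots,T,
\end{equation}
then $(\eps,\delta)$ per-instance unlearning is achieved by
\begin{equation}
\label{eq:sigma}
\sunl=\inf\bigl\{\sigma>0:\ N/\sqrt{V(\sigma)}\le\mu\bigr\}.
\end{equation}

\noindent\textbf{(iii) General calibration.}
With or without~\eqref{eq:cond}, the same guarantee is achieved by
$\sunl=\inf\{\sigma>0:\sqrt{Q^\star(\sigma)}\le\mu\}$, where
\begin{equation}
\label{eq:qp}
\begin{gathered}
Q^\star(\sigma):=\min_{a,z}\ \sum_{k<T}\frac{a_k^2}{2\eta\slearn^2}
+\sum_{k\ge T}\frac{a_k^2}{2\eta\sigma^2}\qquad\text{subject to}\\
z_0=z_H=0,\qquad z_{k+1}=cz_k+s_k-a_k,\qquad 0\le a_k\le cz_k+s_k\quad(0\le k<H).
\end{gathered}
\end{equation}
\end{theorem}

Condition~\eqref{eq:cond} is the original upper bound on $\slearn^2$ with its denominators
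cleared. Problem~\eqref{eq:qp} is the original quadratic program with the index of $a$ lowered
by one.

\section{Conclusion}

Up to an event of probability $\ds$, telling the unlearned model from the reference model is no
easier than telling $\cN(\mu,1)$ from $\cN(0,1)$, and the reduction can be written down
explicitly. This yields the certificates of \citet{benarroch2026} without the calculus of
trade-off functions. The ridge structure serves only to check contractivity
and~\eqref{eq:tails}. To treat noisy training with another smooth convex loss, it would suffice
to bound these tail sums with high probability, which we do not attempt here.

\begin{thebibliography}{99}

\bibitem[Altschuler and Chewi(2023)]{altschuler2023}
Altschuler, J.~M. and Chewi, S. (2023).
Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520.

\bibitem[Arnaudon et~al.(2006)]{arnaudon2006}
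Arnaudon, M., Thalmaier, A., and Wang, F.-Y. (2006).
Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below.
\emph{Bulletin des Sciences Math\'ematiques}, 130(3):223--233.

\bibitem[Balle and Wang(2018)]{balle2018}
Balle, B. and Wang, Y.-X. (2018).
Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal
denoising. In \emph{ICML}.

\bibitem[Benarroch et~al.(2026a)]{benarroch2026}
Benarroch, H., Atif, J., and Capp\'e, O. (2026a).
Certified per-instance unlearning using individual sensitivity bounds. arXiv:2602.15602.

\bibitem[Benarroch et~al.(2026b)]{benarroch2026seq}
Benarroch, H., Atif, J., and Capp\'e, O. (2026b).
Counterfactual certification for sequential unlearning with long-run performance guarantees.
arXiv:2610.17993.

\bibitem[Bertazzi et~al.(2025)]{bertazzi2025}
Bertazzi, A., Johnston, T., Roberts, G.~O., and Durmus, A. (2025).
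Differential privacy guarantees of Markov chain Monte Carlo algorithms. In \emph{ICML}.
arXiv:2502.17150.

\bibitem[Bok et~al.(2024)]{bok2024}
Bok, J., Su, W.~J., and Altschuler, J.~M. (2024).
Shifted interpolation for differential privacy. In \emph{ICML}. arXiv:2403.00278.

\bibitem[Chien et~al.(2024)]{chien2024}
Chien, E., Wang, H., Chen, Z., and Li, P. (2024).
Langevin unlearning: A new perspective of noisy gradient descent for machine unlearning.
In \emph{NeurIPS}.

\bibitem[Dong et~al.(2022)]{dong2022}
Dong, J., Roth, A., and Su, W.~J. (2022).
Gaussian differential privacy.
\emph{Journal of the Royal Statistical Society, Series B}, 84(1):3--37.

\bibitem[Feldman et~al.(2018)]{feldman2018}
Feldman, V., Mironov, I., Talwar, K., and Thakurta, A. (2018).
Privacy amplification by iteration. In \emph{FOCS}.

\bibitem[Ginart et~al.(2019)]{ginart2019}
Ginart, A., Guan, M., Valiant, G., and Zou, J. (2019).
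Making AI forget you: Data deletion in machine learning. In \emph{NeurIPS}.

\bibitem[Kuang and Xia(2026)]{kuang2026}
Kuang, Q. and Xia, Y. (2026).
Minimax Gaussian mechanisms for continual machine unlearning. arXiv:2610.11628.

\bibitem[Lindley(1952)]{lindley1952}
Lindley, D.~V. (1952).
The theory of queues with a single server.
\emph{Proceedings of the Cambridge Philosophical Society}, 48(2):277--289.

\bibitem[Sekhari et~al.(2021)]{sekhari2021}
Sekhari, A., Acharya, J., Kamath, G., and Suresh, A.~T. (2021).
Remember what you want to forget: Algorithms for machine unlearning. In \emph{NeurIPS}.

\bibitem[Smith and Thakurta(2022)]{smith2022}
Smith, A. and Thakurta, A. (2022).
Fully adaptive composition for Gaussian differential privacy. arXiv:2210.17520.

\end{thebibliography}

\appendix

\section{The Gaussian Privacy Curve}
\label{app:gdp}

We recall the standard computation behind $\dG$ \citep{balle2018,dong2022}. Let $G\sim\cN(0,1)$
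have density $\gamma$, and let $F$ be a randomized map whose randomness is independent of $G$.
Since $0\le\Prob(F(t)\in S)\le1$ for every $t$,
\begin{equation}
\label{eq:curve}
\Prob(F(G+\mu)\in S)-e^\eps\,\Prob(F(G)\in S)
\le\int_\R\bigl(\gamma(t-\mu)-e^\eps\gamma(t)\bigr)_+\,dt=\dG(\eps,\mu).
\end{equation}
The equality holds because the integrand is positive exactly when $t>\eps/\mu+\mu/2$.

The integral is strictly decreasing in $\eps$. Hence $\dG(\eps,\mu)\le\delta$ is the condition
$\eps_{\mathrm{GDP}}(\mu,\delta)\le\eps$ by which \citet{benarroch2026} define $\mut$, where
$\eps_{\mathrm{GDP}}(\mu,\cdot)$ inverts $\dG(\cdot,\mu)$. Also, $\dG(\eps,\cdot)$ is continuous,
with limit $0$ at $0$ and limit $1$ at infinity. Thus $0<\mut(\eps,\delta)<\infty$ and
$\dG(\eps,\mut(\eps,\delta))\le\delta$.

\section{Accounting by Simulation}

\subsection{Proof of Proposition~\ref{prop:sim}}
\label{app:sim}

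If $h$ is a fixed vector with $\|h\|\le1$, and $\zeta\sim\cN(\alpha,1)$ and $\xi\sim\cN(0,I)$
are independent, then
\begin{equation}
\label{eq:split}
\zeta h+(I-hh^\top)^{1/2}\xi\ \sim\ \cN(\alpha h,I),
\end{equation}
since the covariances of the two terms add up to $I$.

\paragraph{The map.}
On input $Z\in\R$, draw $\bar\xi\sim\cN(0,I_H)$ and $\xi_0,\dots,\xi_{H-1}\sim\cN(0,I_m)$,
independently of each other and of $Z$, and put
\begin{equation}
\label{eq:spread}
(\zeta_0,\dots,\zeta_{H-1})^\top:=Z\,b/\mu+(I-bb^\top/\mu^2)^{1/2}\,\bar\xi .
\end{equation}
Start from $\hat\theta_0=\hat\theta'_0=\theta_0$. For $k=0,\dots,H-1$, let
\[
g_k:=\phi_k(\hat\theta_k)-\phi'(\hat\theta'_k),
\qquad
h_k:=\frac{g_k}{\max\{\|g_k\|,\tau_kb_k\}},
\qquad
W_k:=\zeta_kh_k+(I-h_kh_k^\top)^{1/2}\xi_k,
\]
with $h_k:=0$ if $g_k=0$, so that $\|h_k\|\le1$ always. Then update
\begin{equation}
\label{eq:update}
\hat\theta_{k+1}:=\phi_k(\hat\theta_k)+\tau_k(W_k-b_kh_k),
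\qquad
\hat\theta'_{k+1}:=\phi'(\hat\theta'_k)+\tau_kW_k .
\end{equation}
The output is $F(Z):=\hat\theta'_H$.

\paragraph{The two laws.}
Let $Z\sim\cN(\omega\mu,1)$ with $\omega\in\{0,1\}$. By~\eqref{eq:split}, the
vector~\eqref{eq:spread} has law $\cN(\omega b,I_H)$, so its coordinates are independent. The
pair $(\zeta_k,\xi_k)$ is therefore independent of the earlier pairs, which determine $h_k$ and
all earlier steps. Conditionally on those pairs, \eqref{eq:split} gives
$W_k-\omega b_kh_k\sim\cN(0,I_m)$. These $H$ vectors are thus independent standard Gaussians.
Comparing~\eqref{eq:update} with~\eqref{eq:runs}, we find:
\begin{itemize}
\item if $\omega=0$, the path $(\hat\theta'_k)$ has the law of $(\theta'_k)$;
\item if $\omega=1$, the path $(\hat\theta_k)$ has the law of $(\theta_k)$.
\end{itemize}

\paragraph{The endpoints agree.}
Let $\rho_k:=\|\hat\theta_k-\hat\theta'_k\|$ and
$\hat\Delta_k:=\|\phi_k(\hat\theta_k)-\phi'(\hat\theta_k)\|$. By~\eqref{eq:update}, the
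definition of $h_k$, the triangle inequality and Assumption~\ref{ass:c},
\[
\rho_{k+1}=\|g_k-\tau_kb_kh_k\|=(\|g_k\|-\tau_kb_k)_+
\le(c\rho_k+\hat\Delta_k-\tau_kb_k)_+ .
\]
Suppose that $\rho_H>0$, and let $j<H$ be the last index with $\rho_j=0$; it exists because
$\rho_0=0$. For $k\ge j$ we have $\rho_{k+1}>0$, so the positive part can be dropped. Iterating,
\[
0<\rho_H\le\sum_{k\ge j}w_k(\hat\Delta_k-\tau_kb_k).
\]
When $\omega=1$, the sequence $(\hat\Delta_k)$ has the law of $(\Delta_k)$, so
by~\eqref{eq:tails} such a $j$ exists with probability at most $\beta$. Hence
$\Prob(F(Z)\ne\hat\theta_H)\le\beta$, which proves the claim about $F$. Finally,
by~\eqref{eq:curve},
\[
\Prob(\theta_H\in S)\le\Prob(F(G+\mu)\in S)+\beta
\le e^\eps\,\Prob(\theta'_H\in S)+\dG(\eps,\mu)+\beta ,
\]
as required. \qed

\begin{remark}
The proof uses only measurability of the maps $\phi_k$, and is unchanged if $\phi'$ is replaced
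by a different $c$-Lipschitz map at each step. Proposition~\ref{prop:sim} therefore also holds
for the deletion of a group and for any fixed mini-batch schedule, provided the updates on the
retained data are $c$-Lipschitz.
\end{remark}

\subsection{Calibration}
\label{app:calib}

If $\Delta_k\le s_k$ for all $k<T$ with probability at least $1-\beta$, then
Proposition~\ref{prop:sim} applies as soon as $b$ satisfies
\begin{equation}
\label{eq:budget}
b\ge0,\qquad \|b\|_2\le\mu,\qquad
\sum_{k\ge j}w_k\tau_kb_k\ge N-N_j\quad(0\le j<T).
\end{equation}
Indeed, $N-N_j=\sum_{k\ge j}w_ks_k$, and the left side of~\eqref{eq:tails} vanishes for $j\ge T$.

\begin{corollary}
\label{cor:calib}
Let Assumption~\ref{ass:c} hold, let $\mu>0$ satisfy~\eqref{eq:cond}, and suppose that
$\Prob(\Delta_k\le s_k\text{ for all }k<T)\ge1-\beta$. Then the noise level~\eqref{eq:sigma}
achieves $(\eps,\dG(\eps,\mu)+\beta)$ per-instance unlearning.
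\end{corollary}

\begin{proof}
If $N=0$, take $b=0$. Otherwise let $V:=V(\sunl)=\sum_k\tau_k^2w_k^2$. As $V(\cdot)$ is
continuous and unbounded, \eqref{eq:sigma} gives $V\ge N^2/\mu^2$. Take $b_k:=N\tau_kw_k/V$. Then
$\|b\|_2=N/\sqrt V\le\mu$ and, by~\eqref{eq:cond} and $V_0=N_0=0$,
\[
\sum_{k\ge j}w_k\tau_kb_k=N-\frac{NV_j}{V}\ \ge\ N-\frac{\mu^2V_j}{N}\ \ge\ N-N_j
\qquad(0\le j<T).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:det}}

With $\slearn=0$, every $V_j$ vanishes. Thus~\eqref{eq:cond} holds and~\eqref{eq:sigma} is the
stated noise level. Apply Corollary~\ref{cor:calib} with $\beta=0$. \qed

\section{Proof of Theorem~\ref{thm:ridge}}

The affine maps $\phi$ and $\phi'$ have symmetric linear parts $M$ and $M+\eta x_ix_i^\top$.
The step-size condition and $x_ix_i^\top\preceq X^\top X$ give
$0\preceq M\preceq M+\eta x_ix_i^\top\preceq(1-\eta\lambda)I_p$, so both maps are
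$(1-\eta\lambda)$-Lipschitz.

\paragraph{(i)}
Unrolling $\theta_{k+1}=M\theta_k+\eta X^\top Y+\sqrt{2\eta}\,\slearn\,\xi_k$ gives, for $k\le T$,
\[
r_k=u_k+\sqrt{2\eta}\,\slearn\sum_{j<k}(M^jx_i)^\top\xi_{k-1-j}\ \sim\ \cN(u_k,v_kI_d),
\]
because the entries of the $p\times d$ noise matrices are independent standard Gaussians. For
$k<T$ we have $\Delta_k=\eta\|x_ir_k\|=\eta\|x_i\|\,\|r_k\|$, which vanishes if $x_i=0$.
Otherwise $\Delta_0=s_0$, while for $1\le k<T$ we have $v_k>0$ and
$\Prob(\Delta_k>s_k)=\Prob(\|r_k\|^2/v_k>q_k)=\ds/T$. A union bound concludes.

\paragraph{(ii)}
Apply Corollary~\ref{cor:calib} with $\beta=\ds$, and use $\dG(\eps,\mu)\le\dm$.

\paragraph{(iii)}
It is again enough to find $b$ satisfying~\eqref{eq:budget}. The feasible set of~\eqref{eq:qp}
is compact and contains a point with $a=(0,\dots,0,N)$. So the minimum is attained, and
$Q^\star(\sigma)\le\mu^2$ for large $\sigma$. At any unlearning level $\sigma>0$ with
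$Q^\star(\sigma)\le\mu^2$, take a minimizer $(a,z)$ and put $b_k:=a_k/\tau_k\ge0$. Then
$\|b\|_2^2=Q^\star(\sigma)\le\mu^2$, and
\[
\sum_{k\ge j}w_k(\tau_kb_k-s_k)=\sum_{k\ge j}c^{H-1-k}(cz_k-z_{k+1})=c^{H-j}z_j\ge0,
\]
which gives~\eqref{eq:budget}. Finally, let $\sigma$ tend to $\sunl$ through such levels. The
vectors $b$ stay in a compact ball and~\eqref{eq:budget} is a closed condition on $(\sigma,b)$,
so any limit point satisfies~\eqref{eq:budget} at the level $\sunl$, even if $\sunl=0$. \qed

\end{document}
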